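\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{theorem}{Theorem:}[section]
\newtheorem{proposition}[theorem]{Proposition:}
\newtheorem{lemma}[theorem]{Lemma:}
\newtheorem{corollary}[theorem]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[theorem]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\NC}{\mathcal{N}}
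\newcommand{\PC}{\mathcal{P}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\go}{\rightsquigarrow}

\begin{document}

\title{Flag type, Floquet spectrum and control sets of linear systems on semisimple Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the control sets with nonempty interior of linear control systems with bounded inputs on a connected semisimple Lie group. When the center is finite we determine all of them, for every drift and with no openness assumption on reachable sets. They exist if and only if the rank condition holds and the hyperbolic part of the drift is interior to a convex set of Floquet exponents. They are then the connected components of an explicit set, they are right translates of one another, and their number is given by the flag type of the system. For an arbitrary center, under the rank condition, the same description holds exactly when the drift gives a relative interior point of a convex set that also records rotation numbers. Otherwise such control sets are absent or come in infinite chains, and the translation property can fail.
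\end{abstract}

\section{Introduction}

A linear control system on a Lie group $G$ has right-invariant control vector fields and a drift whose flow consists of automorphisms. These systems generalize the classical linear systems on $\R^n$ and, together with their projections to homogeneous spaces, they model a large class of control-affine systems \cite{J10}. When the inputs are bounded, controllability often fails. One then looks for the control sets, on which it survives in approximate form (see Section 2.1).

For solvable groups, uniqueness and existence results for control sets with nonempty interior are given in \cite{ADZ} and \cite{DS25}. Ayala, Da Silva, Jouan and Zsigmond \cite{ADJZ} treated semisimple groups with finite center, assuming that the reachable set from the identity is open. There is then a control set $\CC_1$ around the identity. Their main result (Theorem 3.4) places every control set with nonempty interior \emph{inside} a translate $\CC_1l$, where $l$ belongs to the centralizer $Z_H$ of the hyperbolic part $H$ of the drift. If the drift has no nilpotent part, they show that these translates are control sets (Theorem 3.5). Their number is then the index of the stabilizer of $\CC_1$, which is left undetermined. Recently Da Silva \cite{DS26}, working on more general groups, moved the openness hypothesis to an arbitrary point. His results presuppose a control set with nonempty interior, and he asks for existence criteria beyond the solvable case.

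In this paper the inclusion of \cite{ADJZ} is replaced by a classification. Let $G$ be any connected semisimple Lie group. The rank condition is necessary for a control set with nonempty interior to exist (Proposition \ref{rank}), so assume it. The associated right-invariant system then has a flag type $\Theta$. Let $C^+\subset G/P^+_\Theta$ and $C^-\subset G/P^-_\Theta$ be the cores of its forward and backward invariant control sets in the corresponding flag manifolds. Its Floquet exponents and rotation numbers span a convex set $\BC$, in which the drift marks a point $\xi$. Our main result, Theorem \ref{main}, says that if $\xi$ is in the relative interior of $\BC$, then the control sets with nonempty interior are exactly the connected components of
$$D=\{g\in G;\;gP^+_\Theta\in\cl C^+,\;gP^-_\Theta\in C^-\}.$$
They form one orbit under right translation by $Z_H$, and they are as many as the components of the Levi subgroup $P^+_\Theta\cap P^-_\Theta$. If $\xi$ is on the relative boundary, then any such control set lies in an infinite chain of central translates.

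For finite center this settles existence, shape and number, for every drift and without any openness hypothesis (Corollary \ref{finite}). For infinite center and $\xi$ on the relative boundary we do not decide existence or list the control sets. We show by an example that the inclusion of \cite{ADJZ} can be false in that case.

Several ideas come from earlier work. The flag type is due to San Martin and Tonelli \cite{ST}. Control sets of semigroups on $G/AN$ were described in \cite{SS} and \cite{PS}. The closest model for our description is the work of do Rocio, San Martin and Verdi \cite{RSV} on regular adjoint orbits, where control sets are sets of fixed points of regular elements and are pairwise incomparable. For a linear system one must also match the elapsed time with a prescribed drift, which may be singular or not semisimple. This is what brings in $\BC$. Conditions on the interior of a Floquet spectrum appear for bilinear systems in \cite{CRS}, and the convexity we use is akin to that of Benoist's limit cone \cite{Be}.

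Section 2 collects the facts we need on semisimple groups and expresses control sets through an open semigroup of $G\times\R$. Section 3 treats groups with finite center, then the effect of the center, and ends with the main theorem. Section 4 contains examples on $\mathrm{Sl}(3,\R)$ and on the universal cover of $\mathrm{Sl}(2,\R)$.

\bigskip

{\bf Notations:} Throughout, $G$ is a connected semisimple Lie group with Lie algebra $\fg$, identity $e$ and center $Z$. The identity component of a subgroup $L$ is $L_0$. Translations of tangent vectors are written as products. The relative interior of a convex set $B$ is $\ri B$.

\section{Preliminaries}

\subsection{Control systems}

Fix a bounded set $\Omega\subset\R^m$ with $0\in\inner\Omega$, and let $\UC$ be the set of measurable functions $u:\R\to\Omega$. For a control system with solutions $\phi(t,x,u)$ we write $\AC(x)=\{\phi(t,x,u);\;t>0,\;u\in\UC\}$. A \emph{control set} is a nonempty set $\CC$ that is maximal among those satisfying:
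\begin{itemize}
\item[(C1)] every $x\in\CC$ has a forward trajectory contained in $\CC$;
\item[(C2)] $\CC\subset\cl\AC(x)$ for every $x\in\CC$.
\end{itemize}

\subsection{Semisimple theory}

For the structure theory used here see \cite{DKV}, \cite{Hel} and \cite{Kn}. Fix an Iwasawa decomposition $G=KAN^+$, with $A=\exp\fa$, open Weyl chamber $\fa^+$, set of simple roots $\Delta$ and Weyl group $\WC$. Put $A^+=\exp\fa^+$ and let $M$ be the centralizer of $\fa$ in $K$. An element $w\in\WC$ is a coset of $MA$, and $\dot w$ denotes a representative.

For $\Theta\subset\Delta$, let $\WC_\Theta$ be the group generated by the reflections $r_\alpha$, $\alpha\in\Theta$, and let $Z_\Theta$ be the centralizer in $G$ of $\bigcap_{\alpha\in\Theta}\ker\alpha$. The standard parabolic subgroup of type $\Theta$ and its opposite are $P^\pm_\Theta=Z_\Theta N^\pm_\Theta$. An empty $\Theta$ is omitted, so that $P^\pm=MAN^\pm$. A subscript $\mu\in\cl\fa^+$ stands for $\Theta(\mu)=\{\alpha\in\Delta;\;\alpha(\mu)=0\}$. In particular, $Z_\mu$ is the centralizer of $\mu$.

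Each element of $\fg$ is a commuting sum of an elliptic, a hyperbolic and a nilpotent element. Each $g\in G$ is a commuting product $g_eg_hg_u$, where $\Ad(g_e)$ is semisimple with eigenvalues of modulus one, and $g_h$, $g_u$ are the exponentials of a hyperbolic and of a nilpotent element. The factor $g_h$ is conjugate to $\exp\lambda(g)$ for a unique $\lambda(g)\in\cl\fa^+$, and $\lambda$ is continuous. We also need the following facts.

\begin{itemize}
\item[(S1)] The center $Z$ is finitely generated and contained in $M$. If it is finite, $M$ is compact. One has $Z_\Theta=M(Z_\Theta)_0=P_\Theta^+\cap P_\Theta^-$. Multiplication is a diffeomorphism from $N_\Theta^\mp\times P_\Theta^\pm$ onto the open dense set $P_\Theta^\mp P_\Theta^\pm$.

\item[(S2)] The sets $P^-wP^+=N^-wN^+$, $w\in\WC$, partition $G$, and
$$P_\Theta^\pm=\bigcup_{w\in\WC_\Theta}N^\pm wP^\pm,\qquad P_\Theta^-P_\Theta^+=\bigcup_{w\in\WC_\Theta}P^-wP^+.$$
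If $r_\alpha$ occurs in a reduced word for $w$, then $P^-wP^+\subset\cl(P^-r_\alpha P^+)$.

\item[(S3)] Let $\Ad(y)$ be semisimple, with fixed subalgebra $\fg^y$. A nilpotent $N\in\fg^y$ is a limit of elliptic elements of $\fg^y$, and it has conjugates under $\exp\fg^y$ arbitrarily close to $0$. Indeed, $\fg^y$ is reductive in $\fg$, so by the Jacobson--Morozov theorem a nonzero $N$ lies in an $\mathfrak{sl}_2$-triple $(N,J,N')$ of $\fg^y$. Then $N-\varepsilon N'$ is elliptic for $\varepsilon>0$, and $\Ad(\rme^{-tJ})N=\rme^{-2t}N$.

\item[(S4)] Let $\fc=Z\otimes_\Z\R$. There is a continuous, conjugation invariant map $\rho:G\to\fc$ such that $\rho(z)=z\otimes1$ for $z\in Z$, $\rho(xy)=\rho(x)+\rho(y)$ whenever $xy=yx$, and $\rho(g)=\rho(g_e)$ for all $g$.
\end{itemize}

The map $\rho$ is the \emph{rotation number}, that is, the homogenized Guichardet--Wigner quasimorphism (see \cite{GW} and \cite{BIW}, Section 7). It is defined factor by factor on the universal cover and descends to $G$. If $Z$ is finite, then $\fc=0$. We fix norms on $\fa$ and $\fc$, and let $\WC$ act on $\fa\times\fc$ through the first factor.

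\subsection{Linear control systems on semisimple Lie groups}

Since all derivations of $\fg$ are inner, a linear control system on $G$ has the form
\begin{equation*}
\dot g=Xg-gX+\sum_{j=1}^mu_j(t)Y^jg,\qquad u\in\UC,\tag{$\Sigma_G$}
\end{equation*}
with $X,Y^1,\dots,Y^m\in\fg$. Let $X=E+H+N$ be the decomposition into elliptic, hyperbolic and nilpotent parts. We choose the Iwasawa decomposition so that $H\in\cl\fa^+$. If $s(t,u)$ solves the right-invariant system $\dot s=(X+\sum_ju_jY^j)s$ with $s(0)=e$, then, as in \cite{J11},
\begin{equation}\label{solution}
\phi(t,g,u)=s(t,u)\,g\,\rme^{-tX}.
\end{equation}

We say that the \emph{rank condition} holds if $X,Y^1,\dots,Y^m$ generate $\fg$. This agrees with the usual Lie algebra rank condition for $\Sigma_G$, because $\fg$ has no ideal of codimension one.

\begin{proposition}\label{rank}
If $\Sigma_G$ has a control set $\CC$ with nonempty interior, then the rank condition holds.
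\end{proposition}

\begin{proof}
Suppose that $X$ and the $Y^j$ lie in a maximal proper subalgebra $\fq$. It is not an ideal, since otherwise $\fg/\fq$ would be semisimple and have no proper nonzero subalgebra. So its normalizer $L$ is a proper closed subgroup of $G$, containing $Z$ and every $s(t,u)$. The space $G/L$ injects continuously and equivariantly into the projective space of $\bigwedge^{\dim\fq}\fg$.

Let $\T$ be the torus $\cl\Ad(\rme^{\R E})$. Given a nonzero vector $v$, let $v'$ be its nonzero component with the largest eigenvalue of $H$, and let $k$ be maximal with $N^kv'\neq0$. The limit points of $\rme^{tX}[v]$ as $t\to+\infty$ lie in $\T[N^kv']$, so they are fixed by $\rme^{tH}$ and $\rme^{tN}$. Hence $\rme^{tX}x=\rme^{tE}x$ for every $x\in G/L$ that is recurrent under $\rme^{tX}$.

The open map $f(g)=g^{-1}L$ satisfies $f(\phi(t,g,u))=\rme^{tX}f(g)$. By (C2), the open set $O=f(\inner\CC)$ lies in the closure of the forward orbit of each of its points. Take $x\in O$ and apply this to $\rme^{\varepsilon X}x\in O$, with $\varepsilon>0$ small. It follows that $x$ is recurrent, and so $O\subset\T x$. Thus the orbit $\T x$ is open and compact, and $\T x=G/L$. But the origin of $G/L$ is fixed by $\rme^{tX}$, hence is recurrent and fixed by $\T$. So $G/L$ is a point, a contradiction.
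\end{proof}

\emph{From here until Theorem \ref{main} we assume the rank condition.} Define
$$\SC=\{(s(t,u),t);\;t>0,\;u\in\UC\}\subset G\times\R,\qquad T=\inner\SC,$$
and let $S$ be the projection of $T$ to $G$. By concatenation, $\SC$ is a semigroup. The subalgebra generated by the vectors $(X+\sum_ju_jY^j,1)$, $u\in\Omega$, projects onto $\fg$. Its derived algebra is therefore $\fg\oplus0$, and so it equals $\fg\oplus\R$. By Krener's theorem (\cite{Ju}, Chapter 3), the initial point of a bracket generating system is a limit of interior points of its reachable set. This gives the first of the relations
\begin{equation}\label{ideal}
(e,0)\in\cl T,\qquad\SC T\cup T\SC\subset T,\qquad\SC\subset\cl T.
\end{equation}
The second holds because translations are open maps, and the third follows from the other two. In particular $T$ and $S$ are nonempty open semigroups, and so is $T_g=\{(g^{-1}sg,t);\;(s,t)\in T\}$ for each $g\in G$.

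Any $F\in\fg$ defines an action $(s,t)\cdot g=sg\rme^{-tF}$ of $G\times\R$ on $G$, which we call the \emph{$F$-action}. Its orbit maps are open. We write $x\go y$ if $y\in T\cdot x$. This relation is transitive, and
\begin{equation}\label{arrow}
gx\go gy\iff(y\rme^{tF}x^{-1},t)\in T_g\;\mbox{ for some }t>0.
\end{equation}
We put
$$\PC(F)=\{g;\;g\go g\}=\{g;\;(g\rme^{tF}g^{-1},t)\in T\mbox{ for some }t>0\}.$$
For $F=X$, equation (\ref{solution}) says that $\AC(g)=\SC\cdot g$. It will be important to let $F$ vary while $T$ stays fixed.

\begin{lemma}\label{periodic}
\begin{itemize}
\item[(i)] The open sets $[g]=T\cdot g\cap T^{-1}\cdot g$, $g\in\PC(F)$, are the connected components of $\PC(F)$.
\item[(ii)] Let $F=X$. The control sets of $\Sigma_G$ with nonempty interior are the sets $\CC_g=\cl(T\cdot g)\cap T^{-1}\cdot g$, $g\in\PC(X)$. The sets $\CC_g$ and $\CC_{g'}$ are equal if $[g]=[g']$ and disjoint otherwise, and $\inner\CC_g=[g]$.
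\end{itemize}
\end{lemma}

\begin{proof}
(i) By transitivity the sets $[g]$ partition $\PC(F)$. If $g'\in[g]$, a curve $t\mapsto(s(t,u),t)\cdot g$ leading from $g$ to $g'$ stays in $[g]$, by (\ref{ideal}). So each $[g]$ is open and connected.

(ii) Let $\CC$ be any set satisfying (C2) and let $g\in\inner\CC$. The open set $T^{-1}\cdot g$ meets $\CC$, since $(e,0)\in\cl T$. Hence it meets $\AC(x)$ for each $x\in\CC$, which gives $x\go g$. In particular $g\in\PC(X)$, so $\AC(g)=T\cdot g$ and $\CC\subset\CC_g$.

Conversely, let $g\in\PC(X)$. Each point of $\CC_g$ can be steered to $g$, so $\CC_g$ satisfies (C2). A trajectory that does so and then returns to $g$ periodically stays in $\CC_g$, so (C1) holds. As $g\in[g]\subset\inner\CC_g$, the first paragraph shows that $\CC_g$ is maximal, and that there are no other control sets with nonempty interior.

Clearly $\CC_g$ depends only on $[g]$. If $\CC_g$ meets $\CC_{g'}$, the open set $T^{-1}\cdot g'$ meets $T\cdot g$. So $g\go g'$, and by symmetry $[g]=[g']$. Finally, any $g'\in\inner\CC_g$ lies in $\PC(X)$ by the first paragraph, and hence in $[g]$.
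\end{proof}

The next lemma removes the elliptic and unipotent parts of an element of $T$. The device of approximating a nilpotent element by elliptic ones is classical in semigroup theory (compare \cite{SM}, Lemma 4.1).

\begin{lemma}\label{hyperbolic}
Let $(s,t)\in T$ and $\varepsilon>0$. There are $n\geq1$ and $z\in Z$ such that $(zs_h^n,nt)\in T$ and $|\rho(z)/n-\rho(s)|<\varepsilon$. If $Z$ is finite, one can take $z=e$.
\end{lemma}

\begin{proof}
Apply (S3) with $y=s_es_h$. It gives elliptic elements $R$, arbitrarily close to $\log s_u$, that are fixed by $\Ad(y)$ and hence by $\Ad(s_e)$ and $\Ad(s_h)$. The element $k=s_e\rme^R$ commutes with $s_h$. For $R$ close enough to $\log s_u$, we have $(ks_h,t)\in T$, and $\rho(k)=\rho(ks_h)$ is within $\varepsilon/2$ of $\rho(s)$.

Choose a neighborhood $V$ of $e$ with $Vks_h\times\{t\}\subset T$ and $|\rho|<\varepsilon/2$ on $V$. Since $\Ad(k)$ generates a relatively compact subgroup of $\Ad(G)\cong G/Z$, there are $n\geq1$ and $z\in Z$ with $v=zk^{-n}\in V$. Then
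$$(zs_h^n,nt)=(vks_h,t)(ks_h,t)^{n-1}\in T\quad\mbox{and}\quad\rho(z)=n\rho(k)+\rho(v).$$
If $Z$ is finite, raise this element of $T$ to the power $|Z|$.
\end{proof}

\subsection{The flag type and the Floquet spectrum}

Call $g\in G$ \emph{adapted} if $g^{-1}Sg$ meets $ZA^+$. Adapted elements exist, by Lemma \ref{hyperbolic} and the openness of $S$. The next proposition restates results of \cite{ST} and \cite{SS}. We include a proof of the form that we need.

\begin{proposition}\label{flag}
For adapted $g$, the open sets $U^+=SgP^+$ and $U^-=S^{-1}gP^-$ contain $g$ and do not depend on $g$. There is a unique $\Theta\subset\Delta$ such that
\begin{equation}\label{transversal}
(U^-)^{-1}U^+=P_\Theta^-P_\Theta^+.
\end{equation}
Moreover $U^\pm P_\Theta^\pm=U^\pm$, and the sets $C^\pm=U^\pm/P_\Theta^\pm$ are contractible.
\end{proposition}

\begin{proof}
Conjugating the invariant system only translates $U^\pm$ on the left. So we may assume that $g=e$, and we fix $h\in S\cap ZA^+$. As $h\in P^\pm$, we have $e\in U^\pm$. When $k\to+\infty$, $h^{\mp k}nh^{\pm k}\to e$ uniformly for $n$ in compact subsets of $N^\pm$. We argue for $U^+$. For $U^-$ one uses $S^{-1}$ and $h^{-1}$ and reverses the signs.

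Let $g'$ be adapted. The open set $Sg'P^+$ meets the dense set $N^-P^+$, so it contains some $n\in N^-$. It then contains $h^knh^{-k}$, which for large $k$ lies in the neighborhood $S^{-1}h$ of $e$. Hence it contains $h$, and also $e$. Thus $SP^+\subset Sg'P^+$, and equality follows by symmetry.

Let $\WC'=\{w\in\WC;\;S\cap P^-wP^+\neq\emptyset\}$, and suppose that $s=n^-\dot wn^+\in S$ with $n^\pm\in N^\pm$. Put $v_k=h^kn^-h^{-k}$ and $v_k'=h^{-k}n^+h^k$. Both tend to $e$, so for large $k$
$$h^{k+1}\dot wh^{k+1}=(hv_k^{-1})(h^ksh^k)(v_k'^{-1}h)\in S.$$
So $\WC'$ consists of the elements of $\WC$ having a representative in $S$, and is therefore a subgroup. By (S2) and the openness of $S$, it contains each simple reflection occurring in a reduced word for one of its elements. Hence $\WC'=\WC_\Theta$ for some $\Theta$, and $(U^-)^{-1}U^+\subset P^-SP^+=P_\Theta^-P_\Theta^+$.

For $w\in\WC_\Theta$ choose $\dot w\in S$. If $n\in N^+$ and $k$ is large, then
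$$n\dot w=h^k\,(h^{-k}nh^k\dot w)\,(\dot w^{-1}h^{-k}\dot w)\in SSP^+\subset U^+.$$
By (S2), $P_\Theta^+\subset U^+$, and so $U^+P_\Theta^+=SP_\Theta^+= U^+$. Together with $P_\Theta^-\subset U^-$ this gives (\ref{transversal}), which determines $\Theta$ by (S2).

By (\ref{transversal}), $C^+$ lies in the cell $N_\Theta^-P_\Theta^+/P_\Theta^+$. So a high power $h^k=s(t,u)$ maps a given compact subset of $C^+$ into a ball around the origin contained in $C^+$. The maps $s(\tau,u)$, $0\leq\tau\leq t$, send $C^+$ into itself and join the identity to $h^k$. Thus the manifold $C^+$ is connected and has trivial homotopy groups, so it is contractible.
\end{proof}

From now on $\Theta$ denotes this subset, the \emph{flag type} of the system. Define
$$U=U^+\cap U^-,\qquad D=\cl(U^+)\cap U^-=\{g;\;gP_\Theta^+\in\cl C^+,\;gP_\Theta^-\in C^-\}.$$

\begin{lemma}\label{product}
There is a homeomorphism $\cl C^+\times C^-\times Z_\Theta\to D$ that commutes with right multiplication by $Z_\Theta$ and maps $C^+\times C^-\times Z_\Theta$ onto $U$. In particular, $M$ permutes transitively the components of $U$ and those of $D$.
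\end{lemma}

\begin{proof}
After a left translation we may assume that $e\in U$. Since $U^-$ is open, $(U^-)^{-1}\cl(U^+)=(U^-)^{-1}U^+=P_\Theta^-P_\Theta^+$. Hence $x\in\cl C^+$ and $y\in C^-$ can be written as $x=n_xP_\Theta^+$ and $y=n_yP_\Theta^-$, with $n_x\in N_\Theta^-$ and $n_y\in N_\Theta^+$. For the same reason, $n_x^{-1}n_y\in\nu P_\Theta^-$ for some $\nu\in N_\Theta^+$. By (S1), $\sigma(x,y)=n_x\nu$ is a continuous function of $(x,y)$. It satisfies $\sigma(x,y)P_\Theta^+=x$ and $\sigma(x,y)P_\Theta^-=y$. As $P_\Theta^+\cap P_\Theta^-=Z_\Theta$, the map $(x,y,l)\mapsto\sigma(x,y)l$ is the required homeomorphism. The last claim follows from $Z_\Theta=M(Z_\Theta)_0$ and the connectedness of $C^\pm$.
\end{proof}

The \emph{Floquet spectrum} of the invariant system is the set
$$\Lambda=\Bigl\{\frac1t\bigl(\lambda(s),\rho(s)\bigr);\;(s,t)\in\SC\Bigr\}\subset\fa\times\fc.$$
We denote by $\BC$ the closed convex hull of $\WC_\Theta\Lambda$. The control $u=0$ gives the point
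$$\xi=(H,r_0)\in\BC,\qquad\mbox{where }r_0=\rho(\rme^X).$$

\section{Control sets of linear systems on semisimple Lie groups}

By Lemma \ref{periodic}, our task is to find $\PC(X)$. We first show that a nilpotent part costs only a fraction of the elapsed time, and so can be absorbed.

\begin{lemma}\label{absorb}
Let $\mu\in\cl\fa^+$, let $F_n\in\fg$ be nilpotent with $[\mu,F_n]=0$, and let $B\subset(Z_\mu)_0$ be compact. If $(z\rme^{\tau\mu},\tau)\in T_g$ for some $z\in Z$, then for all large $k$
$$\bigl(z^k\,b\,\rme^{k\tau(\mu+F_n)}\,b',\;k\tau\bigr)\in T_g\quad\mbox{for all }b,b'\in B.$$
\end{lemma}

\begin{proof}
Choose an open symmetric neighborhood $V$ of $e$ in $(Z_\mu)_0$ such that $zV\rme^{\tau\mu}\times\{\tau\}\subset T_g$. Since $\rme^{\tau\mu}$ commutes with $V$, we get $z^kV^k\rme^{k\tau\mu}\times\{k\tau\}\subset T_g$. By (S3), applied to $\rme^\mu$, there is $y\in(Z_\mu)_0$ with $y\rme^{2\tau F_n}y^{-1}\in V$. Write $k=2q+i$ with $i\in\{0,1\}$. Then
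$$b\,\rme^{k\tau F_n}b'=(by^{-1})\,(y\rme^{2\tau F_n}y^{-1})^q\,(y\rme^{i\tau F_n}b').$$
The outer factors stay in a compact subset of $(Z_\mu)_0$, hence in some fixed power $V^c$. So the product lies in $V^{q+2c}$, which is contained in $V^k$ for large $k$.
\end{proof}

\subsection{Groups with finite center}

In this subsection $Z$ is finite, and $F=F_e+\mu+F_n$ is the Jordan decomposition of an element $F\in\fg$ whose hyperbolic part $\mu$ lies in $\cl\fa^+$.

The next lemma is a version of Theorem 3.9 of \cite{AD} and Theorem 3.9 of \cite{DS26}. The difference is that its hypothesis involves only $\mu$. It is therefore invariant under right translation by the whole group $Z_\mu$.

\begin{lemma}\label{orbits}
If $g\in\PC(\mu)$, then $g\in\PC(F)$ and, for the $F$-action,
$$T\cdot g=Sg(P_\mu^+)_0\qquad\mbox{and}\qquad T^{-1}\cdot g=S^{-1}g(P_\mu^-)_0.$$
\end{lemma}

\begin{proof}
Let $(\rme^{\tau\mu},\tau)\in T_g$. As $Z$ is finite, $\rme^{\R F_e}$ is relatively compact in $(Z_\mu)_0$. So, given $y\in(Z_\mu)_0$, Lemma \ref{absorb} shows that $(y\rme^{k\tau F},k\tau)$ and $(\rme^{k\tau F}y,k\tau)$ belong to $T_g$ for all large $k$. In particular $(\rme^{\sigma F},\sigma)\in T_g$ for some $\sigma>0$, that is, $g\in\PC(F)$. For $\nu^\pm\in N_\mu^\pm$ and $t=k\tau+\sigma$ we have
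\begin{align*}
y\nu^+\rme^{tF}&=y\rme^{k\tau F}\,\bigl(\rme^{-k\tau F}\nu^+\rme^{k\tau F}\bigr)\,\rme^{\sigma F},\\
\rme^{tF}\nu^-y&=\rme^{\sigma F}\,\bigl(\rme^{k\tau F}\nu^-\rme^{-k\tau F}\bigr)\,\rme^{k\tau F}y.
\end{align*}
The terms in parentheses tend to $e$. Since $T_g$ is an open semigroup, it contains $(y\nu^+\rme^{tF},t)$ and $(\rme^{tF}\nu^-y,t)$ for large $k$. By (\ref{arrow}),
$$g\go gp\;\mbox{ for }p\in(P_\mu^+)_0,\qquad gp\go g\;\mbox{ for }p\in(P_\mu^-)_0.$$
If $(s,t)\in T$ and $p\in(P_\mu^+)_0$, then $sgp=(s,t)\cdot gp\rme^{tF}\in T\cdot g$, because $\rme^{tF}\in(Z_\mu)_0$. The inclusion $T\cdot g\subset Sg(P_\mu^+)_0$ holds for the same reason. The second equality is obtained in the same way.
\end{proof}

\begin{lemma}[Fundamental Lemma]\label{fundamental}
One has $\PC(F)=\PC(\mu)$. If this set is nonempty, then it equals $U$, and $\Theta(\mu)\subset\Theta$.
\end{lemma}

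\begin{proof}
The hyperbolic part of $g\rme^{tF}g^{-1}$ is $g\rme^{t\mu}g^{-1}$. So Lemma \ref{hyperbolic} gives $\PC(F)\subset\PC(\mu)$, and Lemma \ref{orbits} gives the opposite inclusion.

Since $T$ is open and $\mu\in\cl\fa^+$, each element of $\PC(\mu)$ is adapted. Hence $\PC(\mu)\subset U$. Fix $g\in\PC(\mu)$. Then $gZ_\mu\subset\PC(\mu)\subset U$, so $Z_\mu\subset P_\Theta^-P_\Theta^+$ by (\ref{transversal}). As $Z_\mu$ contains representatives of $r_\alpha$ for $\alpha\in\Theta(\mu)$, we get $\Theta(\mu)\subset\Theta$ from (S2).

Now let $x\in U=SgP^+\cap S^{-1}gP^-$. We have $P^\pm\subset M(P_\mu^\pm)_0$, and Lemma \ref{orbits} applies at every point of $gM$. So there are $g_1\in gM$ and $m\in M$ with
$$g_1\go x\go g_1m.$$
Put $O=T\cdot g_1=Sg_1(P_\mu^+)_0$. Since $m$ normalizes $(P_\mu^+)_0$, we have $Om=T\cdot(g_1m)\subset O$. As $M$ is compact, $m^k\in M_0\subset(P_\mu^+)_0$ for some $k\geq1$. Thus $O=Om^k\subset Om$. In particular $g_1\in Om$, that is, $g_1m\go g_1$. Therefore $x\go x$.
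\end{proof}

So all the nonempty sets $\PC(\mu)$, $\mu\in\cl\fa^+$, coincide. This allows us to decide which of them are nonempty by working at a single point.

\begin{proposition}\label{existence}
The set $\BC\subset\fa$ has nonempty interior, and $\PC(F)\neq\emptyset$ if and only if $\mu\in\inner\BC$. Moreover,
\begin{equation}\label{gap}
\Theta=\{\alpha\in\Delta;\;\alpha(\lambda(s))=0\mbox{ for some }s\in S\}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $g\in U$ and consider the open set $\LC=\{\nu\in\fa;\;g\in\PC(\nu)\}$. We claim that it is convex. Let $(\rme^{t_i\nu_i},t_i)\in T_g$ for $i=1,2$, and let $0<\theta<1$. After a small change of $t_1$, there are positive integers $k_1,k_2$ with $k_1t_1/(k_1t_1+k_2t_2)=\theta$. The product of the $k_1$-th and $k_2$-th powers of the two elements shows that $\theta\nu_1+(1-\theta)\nu_2\in\LC$.

For $\nu\in\cl\fa^+$ and $w\in\WC$, the relation $w\nu\in\LC$ means that $g\dot w\in\PC(\nu)$. By (\ref{transversal}) and $UZ_\Theta=U$, we have $g\dot w\in U$ exactly when $w\in\WC_\Theta$. So Lemma \ref{fundamental} gives
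\begin{equation}\label{chamber}
w\nu\in\LC\iff\PC(\nu)\neq\emptyset\mbox{ and }w\in\WC_\Theta.
\end{equation}
If $\PC(\nu)\neq\emptyset$, then $\nu\in\Lambda$. Hence $\LC\subset\BC$. If $(s,t)\in T$, then $\PC(\lambda(s)/t)\neq\emptyset$ by Lemma \ref{hyperbolic}. Since $T$ is dense in $\SC$, it follows that $\WC_\Theta\Lambda\subset\cl\LC$. Thus $\BC=\cl\LC$ and $\inner\BC=\LC\neq\emptyset$. The criterion is now (\ref{chamber}) with $w=1$.

If $(s,t)\in T$ and $\alpha(\lambda(s))=0$, then $\alpha\in\Theta$, by Lemma \ref{fundamental} applied to $\lambda(s)/t$. Conversely, let $\alpha\in\Theta$ and take $\nu\in\LC\cap\cl\fa^+$. Then $\nu'=(\nu+r_\alpha\nu)/2$ lies in $\LC\cap\cl\fa^+\cap\ker\alpha$, and $g\rme^{t\nu'}g^{-1}\in S$ for some $t>0$. This proves (\ref{gap}).
\end{proof}

\subsection{The effect of the center}

Now let $Z$ be arbitrary, and let $\pi:G\to\bar G=G/Z$ be the projection. A bar marks the objects of the projected system, to which Section 3.1 applies. We have $\bar T=(\pi\times\mathrm{id})(T)$. Indeed, the right side is open and contained in $\bar\SC$. Conversely, an element of $\bar T$ is the product of an element of $\bar\SC$ and the image of an element of $T$ close to $(e,0)$.

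It follows that both systems have the same flag type, that $U=\pi^{-1}(\bar U)$, and that
\begin{equation}\label{lift}
\pi(x)\go\pi(y)\iff x\go yz\;\mbox{ for some }z\in Z.
\end{equation}
The projection of $\BC$ to $\fa$ is a convex set with closure $\bar\BC$. A point is in the relative interior of a convex set exactly when it is so in the projection and in the fiber (\cite{Ro}, Theorem 6.8). With $\BC_H=\{r\in\fc;\;(H,r)\in\BC\}$ this reads
\begin{equation}\label{slice}
\xi\in\ri\BC\iff H\in\inner\bar\BC\;\mbox{ and }\;r_0\in\ri\BC_H.
\end{equation}

For $g\in U$ define
$$\MC_g=\{(\nu,z,t)\in\fa\times Z\times\R;\;(z\rme^\nu,t)\in T_g\}.$$
This is an open subsemigroup of an abelian group, whose operation we write as a sum. The next lemma says that the whole spectrum can be seen from $g$.

\begin{lemma}\label{spectrum}
For $g\in U$, the closure $\NC_g$ of $\{(\nu,\rho(z))/t;\;(\nu,z,t)\in\MC_g\}$ contains $\BC$.
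\end{lemma}

\begin{proof}
The set $\NC_g$ is convex, because $\MC_g$ is a semigroup. For $w\in\WC_\Theta$ we have $g\dot w\in U$ and $\NC_g=w\NC_{g\dot w}$. Since $T$ is dense in $\SC$, it is enough to show that $(\lambda(s),\rho(s))/\tau\in\NC_g$ for all $(s,\tau)\in T$ and $g\in U$.

Put $\mu=\lambda(s)/\tau$. Lemma \ref{hyperbolic} gives an element $c=(zg'\rme^{t\mu}g'^{-1},t)\in T$ with $\rho(z)/t$ as close to $\rho(s)/\tau$ as we wish. By Lemma \ref{fundamental}, $\pi(g')\in\bar\PC(\mu)=\bar U$. Multiplying $g'$ on the right by an element of $M$ does not change $c$. So, by Lemma \ref{product}, we may assume that $\pi(g)$ and $\pi(g')$ lie in the same component of $\bar\PC(\mu)$. By Lemma \ref{periodic}(i) and (\ref{lift}), there are $a,b\in T$ and $z_1,z_2\in Z$ such that, for the $\mu$-action,
$$a\cdot g=g'z_1,\qquad c\cdot g'=g'z,\qquad b\cdot g'=gz_2.$$
Then $bc^ka\cdot g=gz^kz_1z_2$. This means that $(t_k\mu,z^kz_1z_2,t_k)\in\MC_g$, where $t_k-kt$ does not depend on $k$. Letting $k\to\infty$, we get $(\mu,\rho(z)/t)\in\NC_g$. As $\NC_g$ is closed, the claim follows.
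\end{proof}

\begin{proposition}\label{return}
Assume that $H\in\inner\bar\BC$ and let $g\in U$. For the $X$-action, the set $\RC_g=\{z\in Z;\;g\go gz\}$ is a nonempty semigroup. It is a group if and only if $\xi\in\ri\BC$.
\end{proposition}

\begin{proof}
By Section 3.1, $\pi(g)\in\bar U=\bar\PC(X)=\bar\PC(H)$. So $\RC_g\neq\emptyset$ by (\ref{lift}). It is a semigroup because central translations commute with the action. We will show that, for every linear functional $\ell$ on $\fc$,
\begin{equation}\label{dual}
\ell\geq0\mbox{ on }\rho(\RC_g)\iff\ell\geq0\mbox{ on }\BC_H-r_0.
\end{equation}
If $z\in\RC_g$, then $(z\rme^{tX},t)\in T_g$ for some $t>0$, and so $\rho(z)/t\in\BC_H-r_0$. This gives the implication from right to left. For the other one, suppose that $\ell(r-r_0)<0$ for some $r\in\BC_H$.

\medskip

{\bf Step 1:} There is $(\tau H,z,\tau)\in\MC_g$ with $\ell(\rho(z)-\tau r_0)<0$.

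For $v=(\nu,z,t)$ put $d(v)=\nu-tH$ and $j(v)=\ell(\rho(z)-tr_0)$. Both maps are additive, and we look for $v\in\MC_g$ with $d(v)=0$ and $j(v)<0$. Since $\pi(g)\in\bar\PC(H)$, there is $v_0\in\MC_g$ with $d(v_0)=0$. Choose $\delta>0$ such that $v_0+(\eta,e,0)\in\MC_g$ whenever $|\eta|\leq\delta$. By Lemma \ref{spectrum}, $(H,r)\in\NC_g$. So there are elements of $\MC_g$ with $(d(v),j(v))/t$ arbitrarily close to $(0,\ell(r-r_0))$, and we can choose $v_1\in\MC_g$ with
$$\beta:=j(v_1)+|j(v_0)|\,|d(v_1)|/\delta<0.$$
For $n\geq1$ let $k=\lfloor n|d(v_1)|/\delta\rfloor+1$ and $\eta=-nd(v_1)/k$. The element $v=nv_1+k(v_0+(\eta,e,0))$ lies in $\MC_g$. It satisfies $d(v)=0$ and $j(v)\leq n\beta+|j(v_0)|$, which is negative for large $n$.

\medskip

{\bf Step 2:} The functional $\ell$ takes a negative value on $\rho(\RC_g)$.

The group $\pi(\rme^{\R E})$ is relatively compact in $\pi((Z_H)_0)$. So we can write $\rme^{k\tau E}=z_kb_k$, with $z_k\in Z$ and $b_k$ in a fixed compact subset of $(Z_H)_0$. By (S4), $\rho(z_k)-k\tau r_0=-\rho(b_k)$ is bounded. By Step 1 and Lemma \ref{absorb}, for large $k$,
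$$(z^kz_k^{-1}\rme^{k\tau X},k\tau)=(z^kb_k\rme^{k\tau(H+N)},k\tau)\in T_g.$$
Hence $z^kz_k^{-1}\in\RC_g$, and $\ell(\rho(z^kz_k^{-1}))=k\,\ell(\rho(z)-\tau r_0)+O(1)$ is negative for large $k$. This proves (\ref{dual}).

\medskip

{\bf Step 3:} Conclusion.

By (\ref{dual}), the convex cones generated by $\rho(\RC_g)$ and by $\BC_H-r_0$ have the same closure. So one is a vector subspace if and only if the other is. The second is a subspace exactly when $r_0\in\ri\BC_H$, which by (\ref{slice}) means $\xi\in\ri\BC$.

The first is clearly a subspace if $\RC_g$ is a group. Conversely, suppose that it is a subspace and let $z\in\RC_g$. Then $-\rho(z)$ is a nonnegative combination of elements of $\rho(\RC_g)$. The coefficients can be taken rational, because $\rho(Z)$ is a lattice. The kernel of $\rho|_Z$ is finite, so $z^ky=e$ for some $k\geq2$ and $y\in\RC_g\cup\{e\}$. Therefore $z^{-1}=z^{k-1}y\in\RC_g$.
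\end{proof}

\subsection{The main result}

\begin{theorem}\label{main}
Let $\Sigma_G$ be a linear control system satisfying the rank condition on a connected semisimple Lie group $G$, and let $\Theta$ be its flag type.
\begin{enumerate}
\item If $\xi\in\ri\BC$, then $Z_H\subset Z_\Theta$, and the control sets with nonempty interior are exactly the connected components of the nonempty set
$$D=\{g\in G;\;gP_\Theta^+\in\cl C^+,\;gP_\Theta^-\in C^-\}.$$
Let $\CC$ be one of them. Then:
\begin{itemize}
\item[(a)] They are exactly the translates $\CC l$, $l\in Z_H$, and $\CC l=\CC$ if and only if $l\in(Z_\Theta)_0$. Their number is $|Z_\Theta/(Z_\Theta)_0|$.
\item[(b)] $\CC$ is homeomorphic to $\cl C^+\times C^-\times(Z_\Theta)_0$, and $\inner\CC$ has the homotopy type of $(Z_\Theta)_0$.
\item[(c)] No trajectory joins two different ones.
\end{itemize}
\item If $\xi\notin\ri\BC$, then for each control set $\CC$ with nonempty interior there is $z\in Z$ such that the control sets $\CC z^n$, $n\in\Z$, are pairwise distinct and some trajectory leads from $\CC z^n$ to $\CC z^{n+1}$. In particular, there is no such $\CC$ if $Z$ is finite.
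\end{enumerate}
\end{theorem}

\begin{proof}
We use the $X$-action. Note that $\pi(\PC(X))\subset\bar\PC(X)$. If $H\notin\inner\bar\BC$, then $\PC(X)=\emptyset$ by Proposition \ref{existence} and $\xi\notin\ri\BC$ by (\ref{slice}), so there is nothing to prove. Assume that $H\in\inner\bar\BC$. By Section 3.1, $\PC(X)\subset U$ and $Z_H\subset Z_\Theta$.

1. By Proposition \ref{return}, $e\in\RC_g$ for every $g\in U$. Hence $\PC(X)=U$. Since $\rme^{tX}\in Z_\Theta$, equation (\ref{solution}) shows that $U^+$ and $\cl U^+$ are forward invariant under $\Sigma_G$, and that $U^-$ is backward invariant. So $\CC_g\subset D$ for all $g\in U$.

Let $D'$ be a component of $D$. By Lemma \ref{product}, $D'$ is open in $D$, and $U'=D'\cap U$ is a component of $U$ that is dense in $D'$. By Lemma \ref{periodic}, $U'$ is the interior of a control set $\CC'$. Given $x\in D'$, choose $a\in T$ close to $(e,0)$ and put $g=a\cdot x$. Then $g\in U^-$, because $U^-$ is open. The open set $T^{-1}\cdot g$ contains $x$, so it meets $U^+$, and thus $g\in U^+$. Being close to $x$, the point $g$ lies in $U'$. Hence $[g]=U'$ and
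$$x\in\cl[g]\cap T^{-1}\cdot g\subset\CC_g=\CC'.$$
So $D'\subset\CC'$. The control sets obtained from different components are disjoint subsets of $D$, and therefore $D'=\CC'$. Every $\CC_g$ arises in this way.

Items (a) and (b) now follow from Lemma \ref{product}, the inclusions $M\subset Z_H\subset Z_\Theta$ and the contractibility of $C^\pm$. A trajectory between two points of $D$ stays in $\cl U^+$ and in $U^-$, hence in one component of $D$. This proves (c).

2. Let $\CC=\CC_g$ with $g\in\PC(X)\subset U$. By Proposition \ref{return} there is $z\in\RC_g$ with $z^{-1}\notin\RC_g$. As $\RC_g$ is a semigroup, it contains no $z^{-n}$ with $n\geq1$. So the classes $[gz^n]$ are pairwise distinct, and so are the control sets $\CC z^n=\CC_{gz^n}$. Finally, $gz^n\go gz^{n+1}$.
\end{proof}

\begin{corollary}\label{finite}
Let $G$ have finite center and let $\Sigma_G$ be any linear control system on $G$. It has a control set with nonempty interior if and only if the rank condition holds and $H\in\inner\BC$. In that case all such control sets are given by part 1 of Theorem \ref{main}.

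This happens, in particular, if $\AC(e)$ is open. If $\CC_1$ is the control set around the identity, then every translate $\CC_1l$, $l\in Z_H$, is a control set, whatever the nilpotent part of the drift, and the stabilizer of $\CC_1$ in $Z_H$ is $Z_H\cap(Z_\Theta)_0$.
\end{corollary}

\begin{proof}
Under the rank condition we have $\xi=H$, and $\ri\BC=\inner\BC$ by Proposition \ref{existence}. So the first part follows from Proposition \ref{rank} and Theorem \ref{main}.

Suppose that $\AC(e)$ is open. By (\ref{solution}) it lies in the connected subgroup whose Lie algebra is generated by $X$ and the $Y^j$, so the rank condition holds. The neighborhood $\AC(e)$ of $e$ meets $T^{-1}\cdot e$ by (\ref{ideal}). Hence $e\in\PC(X)$, and the first part applies.
\end{proof}

\begin{remark}
In the notation of \cite{ADJZ}, the corollary says that $\Gamma_0$ is the kernel of $Z_H/(Z_H)_0\to Z_\Theta/(Z_\Theta)_0$. Remark 3.6 of that paper allows a nilpotent part if the relevant component of $Z_H$ contains a periodic point of the drift. Such a point need not exist. In $\mathrm{Sl}(3,\R)$, with $H=\mathrm{diag}(1,1,-2)$ and $N=E_{12}$, the nonidentity component of $Z_H\cong\mathrm{Gl}(2,\R)$ has none.
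\end{remark}

\begin{remark}\label{sl}
For $G=\mathrm{Sl}(n,\R)$ the group $Z_\Theta$ is block diagonal with $n-|\Theta|$ blocks. So, under the rank condition, the number of control sets with nonempty interior is $0$ or $2^{n-1-|\Theta|}$. The value $0$ occurs. For $n=2$, $X=\mathrm{diag}(1,-1)$ and a single nonzero skew-symmetric $Y^1$, we have $\|s(t,u)\|\leq\rme^t$, and so $H$ is an endpoint of $\BC$.
\end{remark}

\section{Examples}

\subsection{A system whose reachable set from the identity is not open}

On $G=\mathrm{Sl}(3,\R)$ take $\Omega=[-\kappa,\kappa]^3$, with $\kappa>0$, and
$$X=H=\begin{pmatrix}3&0&0\\0&-1&0\\0&0&-2\end{pmatrix},\qquad Y_u=\sum_ju_jY^j=\begin{pmatrix}u_1&u_2&0\\u_3&0&u_2\\0&u_3&-u_1\end{pmatrix}.$$
The matrices $Y_u$ span the orthogonal algebra of the form $q(x)=2x_1x_3-x_2^2$. This is a maximal subalgebra that does not contain $X$, so the rank condition holds. Along $\dot x=(X+Y_u)x$ one has $\dot q=q+3x_2^2$. Hence $\AC(e)\subset\{g;\;q(ge_1)\geq0\}$, where $e_1=(1,0,0)$. This set is not a neighborhood of $e$, so the results of \cite{ADJZ} do not apply.

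The characteristic polynomial of $X+Y_u$ is
$$(\zeta-3-u_1)(\zeta+1)(\zeta+2+u_1)-p(2\zeta-1),\qquad\mbox{where }p=u_2u_3.$$
To first order in $(u_1,p)$, its largest and smallest roots are $3+u_1+p/4$ and $-2-u_1-p$. By the inverse function theorem, the Floquet exponents of the constant controls fill a neighborhood of $H$ in $\fa$. So $H\in\inner\BC$ for every $\kappa$.

We find $\Theta\subset\{\alpha_1,\alpha_2\}$ from (\ref{gap}). The semigroup $S$ is open and preserves each half of the cone $\{q\geq0\}$. Its elements therefore map the nonzero vectors of such a half into its interior. By the Perron--Frobenius theorem they have a simple dominant eigenvalue, so $\alpha_1\notin\Theta$.

On the cone $x_1^2+x_2^2=x_3^2$, the derivative of $x_1^2+x_2^2-x_3^2$ is $10x_1^2+2x_2^2+O(\kappa)|x|^2$. For small $\kappa$ it follows that $S^{-1}$ preserves each half of $\{x_1^2+x_2^2\leq x_3^2\}$, and the same argument gives $\alpha_2\notin\Theta$.

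For $\kappa\geq2$, the value $u=(0,2,-2)$ gives $\operatorname{tr}\bigl((X+Y_u)^2\bigr)=-2$. So $\rme^{t(X+Y_u)}$ has nonreal eigenvalues for small $t>0$, and so do nearby elements of $S$. Hence $\alpha_2\in\Theta$.

By Corollary \ref{finite} and Remark \ref{sl}, the system has exactly four control sets with nonempty interior for small $\kappa$, and exactly two for $\kappa\geq2$.

\subsection{Failure of the translation property for infinite center}

Let $G$ be the universal cover of $\mathrm{Sl}(2,\R)$. It acts on the universal cover $\R$ of the projective line $\R/2\pi\Z$. The algebra $\fg$ acts by the vector fields $a+b\cos\theta+c\sin\theta$, and $Z$ acts by the translations in $2\pi\Z$. Let $X$ correspond to $1-2\cos\theta$, and let $Y^1,Y^2,Y^3$ correspond to $1,\cos\theta,\sin\theta$. Take
$$\Omega=[-1/4,1/4]\times[-5,5]\times[-1/4,1/4].$$
Here $X=H$ is hyperbolic and $Z_H=Z\rme^{\R X}$.

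Let $k\in G$ be the translation by $\pi$, so that $\Ad(k)X=X+4Y^2$. The map $(u,t)\mapsto(\exp t(X+\sum_ju_jY^j),t)$ is a local diffeomorphism for small $t>0$. Since $(0,0,0)$ and $(0,4,0)$ are interior to $\Omega$, both $e$ and $k$ belong to $\PC(X)$. In particular $\AC(e)=T\cdot e$ is open, and $\CC_e$ and $\CC_k$ are control sets with nonempty interior.

The point $\pi/3$ is fixed by $\rme^{tX}$. So $f(g)=g(\pi/3)$ maps the trajectories of $\Sigma_G$ to solutions of
$$\dot\theta=1+u_1+(u_2-2)\cos\theta+u_3\sin\theta.$$
At the zeros of $\cos\theta$ the right side is at least $1/2$, so these points can only be crossed upwards. Hence $f(\CC_e)\subset[-\pi/2,\pi/2]$, and $\cos f\geq0$ on $\CC_eZ_H$. But $\cos f(k)=\cos(4\pi/3)<0$. Therefore $\CC_k$ is contained in no translate $\CC_el$ with $l\in Z_H$.

So the main theorem of \cite{ADJZ} does not extend as stated to groups with infinite center. The example also shows that the infinite chains in part 2 of Theorem \ref{main} do occur.

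\end{document}
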